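# A Short Convergence Proof for Robust RTDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust *Real-Time Dynamic Programming* (RTDP) plans for Stochastic Shortest Path problems (SSPs) with uncertain transition probabilities. Buffet and Aberdeen derive its convergence from the theory of stochastic shortest path games, assuming positive costs, a proper policy and non-overestimating initial values. This paper gives a self-contained proof in which that theory is replaced by one elementary lemma, used twice. With any tie-breaking, the algorithm converges on the states relevant to an optimal policy. It converges on the states relevant to *any* optimal policy provided tied optimal actions keep being executed, a property that the original proof also uses. We show that this proviso cannot be dropped, and that an arbitrarily small vanishing bonus enforces it.

# 1 Introduction

RTDP [Barto *et al.*, 1995] solves an SSP by simulating greedy trajectories and updating the states they meet. When the transition probabilities are only known to lie in intervals, Buffet and Aberdeen [2005] propose to update with a worst local model, while simulating a model that allows every possible transition. Their Theorem 1 states that, with positive costs, a proper policy and a non-overestimating initialization, both the costs and the policy converge to optimality on the relevant states.

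Their proof follows that of Barto *et al.* It shows that the algorithm eventually performs asynchronous dynamic programming on a smaller game, and then invokes a convergence theorem for such games [Patek and Bertsekas, 1999]. Most of the difficulty lies in the cited theory, which is itself built on the theory of single-player SSPs (see also [Yu, 2014]). RTDP has since been developed for more general imprecise probabilities [Delgado *et al.*, 2016]. Direct analyses exist in non-robust settings, with

- monotone initial values [Bonet and Geffner, 2003], or
- a finite horizon and monotone iterates [Efroni *et al.*, 2020].

Our aim is a direct proof without these restrictions. It rests on a comparison lemma, which shows first that the iterates have a limit, and then that this limit is optimal on the states visited infinitely often. No earlier convergence result is used.

One point of the original statement needs correcting. To cover the states reachable under *any* optimal policy, its proof asserts that all tied optimal actions keep being executed. Greedy selection does not guarantee this, and without it that part of the statement is false. We therefore make the property explicit, prove the whole conclusion from it, and prove what holds without it.

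Section 2 recalls the problem and the algorithm. Section 3 contains the proof, and Section 4 the counterexample, followed by a discussion. The standard background facts are proved in Appendix A.

# 2 Background

## 2.1 Uncertain Stochastic Shortest Path Problems

Let $S$ be a finite set of **states**, $G\subset S$ the absorbing and cost-free **goal states**, and $S_0\subseteq S\setminus G$ a nonempty set of **start states**. Each non-goal state $s$ has a finite nonempty set $A(s)$ of **actions**.

Each state-action pair has a nonempty compact set $\mathcal M_s^a$ of **local models** $(c,p)$, where $c$ is the expected immediate cost and $p$ the distribution of the next state. In an interval-based SSP, $p$ ranges over the distributions satisfying the interval constraints, and $c=\sum_{s'}p(s')c(s,a,s')$. A **global model** consists of one local model per pair, all combinations being allowed. We write $R(s,a)$ for the set of states that have positive probability under some member of $\mathcal M_s^a$.

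A **policy** maps non-goal states to distributions over actions. It is **proper** if it reaches $G$ with probability one, from every state and under every global model. A **nonstationary policy** may also depend on the history.

After each action, an opponent selects a local model. The **optimal long-term cost** $J^*(s)$ is the infimum, over possibly nonstationary policies, of the worst-case expected total cost from $s$. A policy is **optimal** if it achieves $J^*$ from every state.

## 2.2 The Robust Bellman Equation

A *cost function* is a map $J:S\to\mathbb R$ that vanishes on $G$. Write $p\cdot J=\sum_{s'}p(s')J(s')$ and, for $s\notin G$,

$$Q_J(s,a)=\max_{(c,p)\in\mathcal M_s^a}\,[\,c+p\cdot J\,],\qquad FJ(s)=\min_{a\in A(s)}Q_J(s,a),$$

with $FJ=0$ on $G$. A local model attaining the maximum is *worst for $J$*. Both $Q_J$ and $FJ$ are continuous and nondecreasing in $J$.

With positive costs and a proper policy, $J^*$ is finite and

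$$J^*=FJ^*. \tag{1}$$

Call an action $a$ *optimal at $s$* if $Q_{J^*}(s,a)=J^*(s)$. Every policy that uses only optimal actions, stationary or not, is optimal. Conversely, an optimal stationary policy uses only optimal actions. These facts are proved in Appendix A.

## 2.3 Robust RTDP

Steps are numbered $t=0,1,\dots$ across trials. At step $t$, in the non-goal state $s_t$, the algorithm

1. chooses an action $a_t$ minimizing $Q_{J_t}(s_t,\cdot)$;
2. sets $J_{t+1}=FJ_t$ on a set of states $B_t\ni s_t$, and $J_{t+1}=J_t$ elsewhere;
3. draws a successor from a fixed model $m_d$, whose support at each pair $(s,a)$ is $R(s,a)$.

If the successor is a goal, the trial ends and $s_{t+1}$ is taken in $S_0$. Otherwise the successor is $s_{t+1}$. As in [Buffet and Aberdeen, 2005], the sets $B_t$ are otherwise arbitrary, and an infinite sequence of trials uses each start state infinitely often. We do not assume that trials end.

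# 3 Convergence of Robust RTDP

**Comparing Two Cost Functions —** The following lemma is the main tool.

**Lemma 1.** *Assume that all immediate costs are positive. Let $u,v$ be cost functions and $X\subseteq S$. Suppose that each $s\in X$ with $u(s)>v(s)$ has an action $a$ such that*

$$R(s,a)\subseteq X,\qquad u(s)\le Q_u(s,a),\qquad v(s)\ge Q_v(s,a).$$

*Then $u\le v$ on $X$.*

*Proof.* Suppose that $\delta=\max_X(u-v)>0$. Among the states of $X$ attaining $\delta$, take $s$ with the smallest $v(s)$. Let $a$ be its action, and let $(c,p)\in\mathcal M_s^a$ be worst for $u$. Then

$$u(s)\le c+p\cdot u\qquad\text{and}\qquad v(s)\ge c+p\cdot v.$$

Subtracting gives $\delta\le p\cdot(u-v)$. The support of $p$ lies in $X$, so all its states attain $\delta$. By the choice of $s$, we get $p\cdot v\ge v(s)$. Hence $v(s)\ge c+v(s)$, contradicting $c>0$. □

**Relevant States and Ties —** For a policy $\pi$, let $\mathrm{Rel}(\pi)$ be the set of states reachable from $S_0$ under $\pi$ and some global model. Equivalently, it is the smallest set that contains $S_0$, and contains $R(s,a)$ whenever it contains $s$ and $\pi(a|s)>0$. A state is *relevant* if it lies in $\mathrm{Rel}(\pi)$ for some optimal policy $\pi$. This is the notion used in Section 3.1 and Appendix A of [Buffet and Aberdeen, 2005].

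Given a run of the algorithm, let $I$ be the set of states, goals included, that are visited infinitely often. Call a pair $(s,a)$ *recurrent* if it is executed infinitely often. The run is *fair* if every optimal action at every non-goal state of $I$ is recurrent. Fairness is the property through which the original proof reaches all relevant states.

To obtain fairness when optimal actions tie, we also allow $a_t$ to minimize the score

$$Q_{J_t}(s_t,a)-\frac{\eta}{1+N_t(s_t,a)}, \tag{2}$$

where $\eta\ge0$ is fixed and $N_t(s,a)$ counts the executions of $(s,a)$ before step $t$. The original algorithm is the case $\eta=0$.

## 3.1 The Convergence Theorem

**Theorem 1.** *Run robust trial-based RTDP on an uncertain undiscounted SSP, with any $\eta\ge0$ and any tie-breaking. Assume that*

1. *$J_0=0$ on $G$,*
2. *a proper policy exists,*
3. *$c>0$ in every local model of every non-goal state, and*
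4. *$J_0\le J^*$.*

*Then, with probability one:*

**(a)** *Every trial ends, $J_t\to J^*$ on $I$, and $I=\mathrm{Rel}(\pi_\infty)$ for an optimal policy $\pi_\infty$. After a finite time only optimal actions are executed, so the controller follows an optimal, possibly nonstationary, policy.*

**(b)** *If the run is fair, $I$ is the set of all relevant states.*

**(c)** *The run is fair if each relevant non-goal state has a single optimal action, or if $\eta>0$.*

*Proof.* Each execution of $(s,a)$ leads to a given state of $R(s,a)$ with a fixed positive probability, whatever the past. So, with probability one,

$$R(s,a)\subseteq I\quad\text{for every recurrent pair }(s,a). \tag{3}$$

Fix a run satisfying (3). The rest of the proof is deterministic. By finiteness, $I$ is nonempty, each of its non-goal states has a recurrent action, and eventually only recurrent pairs are executed. By induction,

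$$\min_s J_0(s)\le J_t\le J^*, \tag{4}$$

since costs are positive and $FJ_t\le FJ^*=J^*$.

*Step 1: the iterates converge.* Let $u=\limsup J_t$ and $v=\liminf J_t$, which are finite by (4). A state $s$ with $u(s)>v(s)$ is updated infinitely often, and each update assigns it the value $FJ_t(s)$. As $F$ is continuous and nondecreasing,

$$u(s)\le\limsup_t FJ_t(s)\le Fu(s),\qquad v(s)\ge\liminf_t FJ_t(s)\ge Fv(s).$$

An action minimizing $Q_v(s,\cdot)$ thus satisfies the hypothesis of Lemma 1 with $X=S$. So $u\le v$, and $J_t$ has a limit $J_\infty$.

*Step 2: the limit is optimal on $I$.* Whenever $(s,a)$ is executed,

$$0\le Q_{J_t}(s,a)-J_{t+1}(s)\le\frac{\eta}{1+N_t(s,a)}.$$

Taking limits along these times gives

$$J_\infty(s)=Q_{J_\infty}(s,a)\quad\text{for every recurrent pair }(s,a). \tag{5}$$

By (1), (3) and (5), recurrent actions satisfy the hypothesis of Lemma 1 with $X=I$, $u=J^*$ and $v=J_\infty$. Together with (4), this gives $J_\infty=J^*$ on $I$. By (3), equation (5) now reads $J^*(s)=Q_{J^*}(s,a)$. Hence every recurrent action is optimal.

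*Step 3: the states of $I$.* A state $s$ minimizing $J^*$ over $I$ must be a goal. Otherwise, a recurrent action and its worst local model would give $J^*(s)=c+p\cdot J^*>J^*(s)$. Goals are therefore reached infinitely often, so every trial ends and $S_0\subseteq I$.

Let $\pi_\infty$ choose uniformly among the recurrent actions on $I\setminus G$, and choose optimal actions at the other non-goal states. This policy is optimal, and $\mathrm{Rel}(\pi_\infty)\subseteq I$ by (3). Conversely, all sufficiently late trials use only recurrent pairs, so $I\subseteq\mathrm{Rel}(\pi_\infty)$. This proves (a).

In a fair run, (3) applies to all optimal actions at states of $I$, so no optimal policy can leave $I$. This proves (b).

*Step 4: fairness.* Let $s\in I\setminus G$, and let $b$ be a recurrent action at $s$. The state $s$ is relevant and $b$ is optimal, which settles the case of a single optimal action. Now let $\eta>0$, and suppose that an optimal action at $s$ is executed only $N$ times. By (4), its score (2) never exceeds $J^*(s)-\eta/(1+N)$. The score of $b$ tends to $J^*(s)$ by Step 2. So $b$ is eventually never chosen, a contradiction. This proves (c). □

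# 4 An Example with Tied Actions

The fairness condition cannot be removed from (b). Take a start state $s$, another state $x$ and a goal $g$, with the transitions of Table 1.

Table 1: An interval-based SSP with two optimal actions at $s$.

| State | Action | Successor | Probability | Cost |
|---|---|---|---|---|
| $s$ | $a$ | $g$ | $[0,1]$ | 2 |
| $s$ | $a$ | $x$ | $[0,1]$ | 1 |
| $s$ | $b$ | $g$ | $1/2$ | 1 |
| $s$ | $b$ | $s$ | $1/2$ | 1 |
| $x$ | $a$ | $g$ | $1$ | 1 |

Every policy is proper and, under every model, costs 2 from $s$ and 1 from $x$. So both actions at $s$ are optimal, and $x$ is relevant.

Run the original algorithm ($\eta=0$) with $J_0=0$ and $B_t=\{s_t\}$. Conditions 1–4 hold. By induction, $s_t=s$, $J_t(x)=0$ and $J_t(s)=2-2^{1-t}$, because

$$Q_{J_t}(s,b)=2-2^{-t}<2=Q_{J_t}(s,a).$$

Action $a$ is never executed, and $J_t(x)$ stays at $0$ although $J^*(x)=1$.

The greedy action is unique at every step, so no way of breaking exact ties can help. The original proof passes from executing all actions that are greedy for $J_t$ to executing all actions that are greedy for $J^*$. This inference fails here because the two actions tie only in the limit. With any $\eta>0$, Theorem 1 restores convergence at $x$.

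# 5 Discussion and Conclusion

The set $I$, its closure property (3) and the upper bound in (4) come from [Barto *et al.*, 1995; Buffet and Aberdeen, 2005]. The simplification lies in what follows them. The original proof constructs a game on $I$, treats a goal-free $I$ by a separate divergence argument, views the sequential game as a simultaneous one, and imports a convergence theorem. Lemma 1 and Steps 1–2 replace all of this, including the imported theorem. Termination of the trials then takes two lines.

The techniques behind these steps are classical. Studying the states where two functions differ most is the usual route to comparison principles on graphs [Manfredi *et al.*, 2012]. Heck *et al.* [2026] apply it to robust Markov decision processes under the name *maximality inheritance*, following earlier work on stochastic games. A second extremal choice among those states appears in [Armstrong and Smart, 2010]. Comparing the upper and lower limits of a monotone scheme is the method of Barles and Souganidis [1991]. For the plan of first obtaining a limit and then identifying it on $I$, compare the treatment of simulation-based value iteration in [Bertsekas and Tsitsiklis, 1996]. Count-based bonuses such as (2) are a standard exploration device. What this paper adds is their combination into a direct proof for robust RTDP, and the treatment of ties.

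The proof never requires $J_t$ to increase, and condition 4 would not ensure it. On a chain $s\to x\to g$ with unit costs, $J_0(s)=2$ and $J_0(x)=0$, the first update lowers the cost of $s$. Nor does the proof use the shape of the interval constraints, since any compact sets of local models will do. We have not treated the variant with time-outs and no proper policy, which Buffet and Aberdeen mention in a footnote without proof.

**Conclusion —** Under the four original conditions, one comparison lemma shows that robust RTDP converges on the states relevant to an optimal policy. Convergence extends to all relevant states on fair runs. Fairness is automatic when optimal actions are unique, and can otherwise be enforced by a vanishing bonus.

# A Proof of the Background Facts

We prove the statements of Section 2.2 under conditions 2 and 3.

*A finite fixed point exists.* Let $V_0=0$ and $V_{n+1}=FV_n$. This sequence is nondecreasing. Let $m_n$ be a global model that is worst for $V_n$ at every pair. Its local model $(c,p)$ at any pair $(s,a)$ satisfies

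$$V_n(s)\le FV_n(s)\le c+p\cdot V_n.$$

Suppose that $\|V_n\|_\infty\to\infty$. By compactness, along a subsequence, $m_n\to m$ and $V_n/\|V_n\|_\infty\to w$. Then $\max w=1$, $w=0$ on $G$, and $w(s)\le p\cdot w$ at every pair $(s,a)$ of $m$. Under $m$, no action can therefore leave the nonempty, goal-free set $\{w=1\}$. This contradicts condition 2. So $V_n$ converges to a finite $V\ge0$, and $V=FV$ by continuity.

Below, $x_n$ is the state after $n$ steps from $x_0$, and $C_n$ is the sum of the first $n$ immediate costs $c$.

*The controller can guarantee $V$.* Suppose it uses only actions with $Q_V(s,a)=V(s)$. Then $c+p\cdot V\le V(s)$ whatever the opponent selects. By induction, $\mathbb E[C_n+V(x_n)]\le V(x_0)$. Since $V\ge0$, the expected total cost is at most $V(x_0)$.

*The opponent can guarantee $V$.* Let it use a global model $m^*$ that is worst for $V$ at every pair. Then $c+p\cdot V=Q_V(s,a)\ge V(s)$ for every action, so $\mathbb E[C_n+V(x_n)]\ge V(x_0)$ for every controller. The finitely many immediate costs of $m^*$ are positive. Hence, if the expected total cost is finite, then $\Pr(x_n\notin G)\to0$ and $\mathbb E[V(x_n)]\to0$. Finite or not, the expected total cost is thus at least $V(x_0)$.

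It follows that $V=J^*$, which is also the max-min value. This proves (1) and the optimality of every policy that uses only optimal actions.

Finally, an optimal stationary policy $\pi$ costs exactly $J^*$ against $m^*$. Conditioning on its first step gives $J^*(s)=\sum_a\pi(a|s)\,Q_{J^*}(s,a)$. Each $Q_{J^*}(s,a)$ is at least $J^*(s)$, so $\pi$ uses only optimal actions. □
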